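# CF-GKAT: Validation in Time Linear in the Program Text, for Fixed Tests and Indicator Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control-Flow GKAT (CF-GKAT) models uninterpreted programs with `goto`, `break`, `return` and an indicator variable. For a fixed set of primitive tests, its trace equivalence is known to be decidable in time $O(|I|^2 n\,\hat\alpha(n))$. Here $n$ is the size of the syntax trees, $I$ is the set of indicator values, and $\hat\alpha$ is the inverse Ackermann function.

Keeping the tests fixed, we give a deterministic word-RAM algorithm that runs in time $O(|I|\,(n+|L|\log^*|L|))$, where $L$ is the set of labels. This is $O(n)$ for plain GKAT, $O(|I|\,n)$ for programs without `goto`, and $O(|I|\,\lambda)$ for arbitrary programs written with $\lambda$ characters. A second algorithm takes time $O(n\log n)$ for any number of indicator values, provided that each action occurrence can be executed with only boundedly many of them. Finally, we show that an $O(|I|^{1-\varepsilon}n)$ bound for all programs would give a truly subquadratic randomized algorithm for detecting directed cycles of every fixed length.

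## 1 Introduction

A control-flow transformation changes the shape of a program while preserving the actions it performs. For instance, the program

```
label ℓ; p; if t then { q; goto ℓ }                                (1)
```

can be freed of its jump by storing the current position in a variable:

```
x := 1; while ¬(x = 0) do {
  if x = 1 then { p; if t then x := 2 else x := 0 }                (2)
           else { q; x := 1 } }
```

Zhang, Kappé, Narváez and Naus [18] introduced CF-GKAT to check such transformations automatically. It extends Guarded Kleene Algebra with Tests (GKAT) [13]. Their main result is a sound and complete procedure for trace equivalence that takes time $O(|I|^2n\,\hat\alpha(n))$ when the primitive tests are fixed. We know of no better published worst-case bound.

This bound exceeds linear time for two reasons. First, it is quadratic in $|I|$. A transformation like the one above creates an indicator value for every program position, and then the bound is cubic in $n$. Second, the factor $\hat\alpha(n)$ is present even for plain GKAT. It comes from the union–find structure in the algorithm of Hopcroft and Karp [9], and general union–find cannot be implemented in linear time [7].

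One factor $|I|$ is easy to save, by using the same union–find structure for all initial values. Our main contribution is to remove the factor $\hat\alpha(n)$ as well, unless labels are very dense. Separately, we remove all dependence on $|I|$ for programs like (2). For fixed tests, on a word RAM, the bounds are as follows.

| Programs | Previous bound | This paper |
|---|---|---|
| GKAT | $O(n\,\hat\alpha(n))$ | $O(n)$ |
| CF-GKAT with $O(n/\log^* n)$ labels | $O(\lvert I\rvert^2 n\,\hat\alpha(n))$ | $O(\lvert I\rvert\, n)$ |
| All of CF-GKAT, $\lambda$ characters of text | $O(\lvert I\rvert^2\lambda\,\hat\alpha(\lambda))$ | $O(\lvert I\rvert\,\lambda)$ |
| CF-GKAT with $O(1)$ values per action occurrence | $O(\lvert I\rvert^2 n\,\hat\alpha(n))$ | $O(n\log n)$ |

The main algorithm uses the syntax tree to cut the automaton of a program into small *cells*, which can be left only through a few *portals*. If equivalent states lie in many different cells, then so do their successors, until a portal is met. We use this to show that only a few pairs of cells ever take part in merges between small classes. Those merges can be handled by table lookup. The other classes are so few that ordinary union–find handles them in linear time.

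*Outline.* Section 2 recalls CF-GKAT and describes its semantics by a flow graph. Section 3 develops the decision procedure and proves the main result, Theorem 3.13. Section 4 treats programs with many indicator values. Section 5 discusses related work, and Section 6 lists what remains open.

## 2 Overview

We first fix the language and the cost model. We then restate the semantics in a form that keeps the syntax tree visible.

### 2.1 Syntax

Let $T$, $\Sigma$, $I$ and $L$ be finite sets of primitive tests $t$, actions $p$, indicator values $i$ and labels $\ell$. Tests and commands are generated by

$$b,c ::= \mathtt{false}\mid\mathtt{true}\mid t\mid x=i\mid b\lor c\mid b\land c\mid\neg b$$

$$\begin{aligned}e,f ::={}& \mathtt{assert}\ b\mid p\mid x:=i\mid e;f\mid \mathtt{if}\ b\ \mathtt{then}\ e\ \mathtt{else}\ f\mid \mathtt{while}\ b\ \mathtt{do}\ e\\ &\mid\mathtt{break}\mid\mathtt{return}\mid\mathtt{goto}\ \ell\mid\mathtt{label}\ \ell .\end{aligned}$$

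A missing `else` branch stands for `assert true`. In a *program*, no label is defined twice, every jump has a target, and every `break` is inside a loop.

Throughout, we compare two programs $e$ and $f$ whose syntax trees, including tests, have $n$ nodes in total. The set $L$ consists of their labels, renamed apart. As in [18], $I$ consists of the values they mention and one fresh value $*$, so $|I|\le n+1$. We write $\mathrm{At}=2^T$ for the set of *atoms* and put $k=|\mathrm{At}|$.

Our algorithms run on a deterministic RAM with words of $\Theta(\log(kn))$ bits and the usual arithmetic and bitwise operations. Symbols are given as integers of magnitude $O(n)$. Logarithms are binary. The number $\log^*y$ counts the applications of $\log$ needed to bring $y$ down to at most $1$, and $\log^{**}y$ counts the applications of $\log^*$ needed to do so.

### 2.2 Flow Graphs

Every node of a syntax tree receives two *exits*. A command takes the first when it finishes and the second when it breaks. A test takes the first when it holds and the second when it fails.

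**Definition 2.1 (Flow graph).** The set $V$ consists of the nodes of both syntax trees and two further nodes, $\top$ and $\bot$. The two roots have exits $(\top,\bot)$. For a node $g$ with exits $(u,v)$, the following table gives its step and the exits of its children.

| Node $g$ | Step | Exits of the children |
|---|---|---|
| $p$ | execute $p$, go to $u$ | |
| $x:=i$ | set the indicator to $i$, go to $u$ | |
| `label` $\ell$, `true` | go to $u$ | |
| `break`, `false` | go to $v$ | |
| `return` | go to $\top$ | |
| `goto` $\ell$ | go to the node `label` $\ell$ | |
| $t$, $\;x=i$ | go to $u$ if it holds, otherwise to $v$ | |
| `assert` $b$ | go to $b$ | $b:(u,\bot)$ |
| $g_1;g_2$ | go to $g_1$ | $g_1:(g_2,v)$, $\;g_2:(u,v)$ |
| `if` $b$ `then` $g_1$ `else` $g_2$ | go to $b$ | $b:(g_1,g_2)$, $\;g_1,g_2:(u,v)$ |
| `while` $b$ `do` $g_1$ | go to $b$ | $b:(g_1,u)$, $\;g_1:(g,u)$ |
| $\neg b$ | go to $b$ | $b:(v,u)$ |
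| $b\land c$ | go to $b$ | $b:(c,v)$, $\;c:(u,v)$ |
| $b\lor c$ | go to $b$ | $b:(u,c)$, $\;c:(u,v)$ |

A *state* is an element of $S=V\times I$. Steps that do not execute an action are *silent*.

### 2.3 Trace Semantics

An atom $\alpha$ decides all primitive tests, so it determines a maximal path of silent steps from each state $s$. If this path ends with value $j$ at an action $p$ whose first exit is $u$, put $\delta(s,\alpha)=(p,(u,j))$. If it ends at $\top$, put $\delta(s,\alpha)=\top$. If it ends at $\bot$ or is infinite, put $\delta(s,\alpha)=\bot$.

**Definition 2.2 (Traces).** The sets $\mathrm{Tr}(s)\subseteq\mathrm{At}\,(\Sigma\,\mathrm{At})^*$ are the least sets such that

- $\alpha\in\mathrm{Tr}(s)$ if $\delta(s,\alpha)=\top$, and
- $\alpha p w\in\mathrm{Tr}(s)$ if $\delta(s,\alpha)=(p,s')$ and $w\in\mathrm{Tr}(s')$.

The programs $e$ and $f$ are *trace equivalent* if $\mathrm{Tr}(e,i)=\mathrm{Tr}(f,i)$ for every $i\in I$.

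The original definition [18, Section 2] goes through *continuations*. It assigns to a command, a starting point (the beginning or a label) and an initial value a set of traces, each tagged with $\mathbf{acc}\ j$, $\mathbf{brk}\ j$, $\mathbf{ret}$ or $\mathbf{jmp}(\ell,j)$. Sequencing extends the traces tagged $\mathbf{acc}$ and retains the others. A loop iterates its body and changes $\mathbf{brk}$ to $\mathbf{acc}$. At the top level, traces tagged $\mathbf{jmp}(\ell,j)$ are repeatedly extended from $\ell$, and those ending in $\mathbf{acc}$ or $\mathbf{ret}$ are kept.

**Lemma 2.3.** *The set $\mathrm{Tr}(e,i)$ is the trace semantics of $e$ from value $i$ as defined in [18].*

*Proof.* Regard every `goto` and `return` as leaving all enclosing commands. We claim that the tagged traces of a command $g$, from a given starting point and value, are exactly the traces of the finite flow-graph executions from that point until they first leave $g$. The tag records whether they leave by the first exit, the second exit, a `return` or a `goto`, together with the value in the three cases that carry one.

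By induction on tests, the evaluation of a test takes its first exit exactly when the test holds. The claim now follows by induction on $g$.

- Atomic commands are read off the table.
- A conditional enters the branch chosen by its guard, or the branch containing the starting label.
- An execution of $g_1;g_2$ that starts in $g_1$ is split where it first leaves $g_1$. It continues in $g_2$ exactly when it takes the first exit. An execution that starts in $g_2$ is an execution of $g_2$.
- An execution of a loop is split at its visits to the loop node. Finitely many iterations correspond to the least fixed point, and the second exit of the body is the first exit of the loop.

Finally, split an execution from the root to $\top$ at its jumps. The pieces are precisely those concatenated by the top-level rule. ∎

## 3 Decision Procedure

We turn the programs into one deterministic machine and divide its states into cells. We then schedule the Hopcroft–Karp algorithm so that most of its work takes place between a few pairs of cells.

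### 3.1 Machines and Union–Find

**Definition 3.1 (Machine).** A *machine* has a set $S$ of $N$ states and an alphabet of $k$ letters. Each state $s$ has a successor $sa$ for each letter $a$, and an output $o(s)$ stored in $O(k)$ words. We write $s\approx s'$ if $o(sw)=o(s'w)$ for all words $w$.

The *program machine* has the $N=(n+2)|I|$ states $V\times I$, and its letters are the atoms. If $\delta(s,\alpha)=(p,s')$ and $\mathrm{Tr}(s')\ne\emptyset$, then $s\alpha=s'$ and $o(s)(\alpha)=p$. In all other cases $s\alpha$ is the *sink* $(\bot,*)$, and $o(s)(\alpha)$ is $\top$ if $\delta(s,\alpha)=\top$ and $\bot$ otherwise. This is the normalization of [13].

**Lemma 3.2.** *The program machine can be built in time $O(kN)$. In it, $s\approx s'$ if and only if $\mathrm{Tr}(s)=\mathrm{Tr}(s')$.*

*Proof.* For each atom, the silent steps form a graph of out-degree at most one. We compute $\delta$ by following its paths, storing results and detecting cycles. A backward search from the accepting transitions then finds the states that have a trace. By construction,

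$$\mathrm{Tr}(s)=\{\alpha: o(s)(\alpha)=\top\}\cup\{\alpha pw: o(s)(\alpha)=p,\ w\in\mathrm{Tr}(s\alpha)\}.$$

Induction on the length of a trace shows that $s\approx s'$ implies equal traces. Moreover, $\mathrm{Tr}(s\alpha)$ is nonempty exactly when $o(s)(\alpha)$ is an action. Hence $\mathrm{Tr}(s)$ determines $o(s)$ and every $\mathrm{Tr}(s\alpha)$, which gives the converse. ∎

We need the following facts about union–find.

**Theorem 3.3 (Tarjan [14]).** *With union by size and path compression, $\mu$ operations on $u$ elements take time $O((\mu+u)\,\hat\alpha(u))$, and also time $O(\mu+u\log^{**}u)$.*

Both statements follow from Tarjan's bound $O(\mu\,\hat\alpha(\mu,u))$ for $\mu\ge u$. For the second, the two-argument inverse Ackermann function is bounded once $\mu\ge u\log^{**}u$.

### 3.2 Cells and Portals

**Definition 3.4 (Cell decomposition).** A *cell decomposition* of a machine consists of a set $Z\subseteq S$ of *portals* and a partition of $S\setminus Z$ into *cells*, such that $sa\in C\cup Z$ for every cell $C$, every $s\in C$ and every letter $a$.

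Thus a path that avoids the portals stays in one cell. We first find a similar decomposition of the flow graph.

**Lemma 3.5.** *Let $\beta$ be an integer with $1\le\beta\le n$ and $|L|\le n/\beta$. In time $O(n)$ we can find a set $X\subseteq V$ and a partition of $V\setminus X$ into blocks such that:*

1. *$X$ contains $\top$, $\bot$ and both roots, and $|X|\le21n/\beta$;*
2. *every block has at most $\beta$ nodes;*
3. *every step from a block ends in that block or in $X$.*

*Proof.* Work upwards in the syntax trees. The weight of a node is one plus the weights of its unmarked children. Mark a node if its weight is at least $\beta$ or it is a root. The weights of the marked nodes add up to $n$, so there are at most $n/\beta+2$ of them. Deleting them leaves tree components with fewer than $\beta$ nodes each.

Let $X$ consist of the marked nodes, their children, their exits, all label nodes, $\top$ and $\bot$. A node has at most three children, so
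$$|X|\le6(n/\beta+2)+|L|+2\le21n/\beta.$$
The blocks are the tree components with $X$ removed.

We show by downward induction that the exits of an unmarked node $g$ lie in $X$ or in the component of $g$. By Definition 2.1, each exit is $\bot$, the parent of $g$, a child of that parent, or an exit of that parent. If the parent is marked, all of these are in $X$. Otherwise the parent is in the component of $g$. Its children are then marked or in that component, and the induction hypothesis covers its exits.

Every step goes to a child, an exit, a label node or $\top$. Item 3 follows. ∎

There are two ways to lift blocks to states. The second is needed when there are many indicator values.

**Lemma 3.6.** *Under the hypotheses of Lemma 3.5, the following cell decompositions of the program machine can be computed in time $O(kN)$:*

1. *one with at most $42kN/\beta$ portals and cells of size at most $\beta|I|$;*
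2. *if $|I|\ge\beta$, one with at most $44kN/\beta$ portals and cells of size at most $\beta$.*

*In both, all start states $(e,i)$ and $(f,i)$ are portals.*

*Proof.* For item 1, put $P=X\times I$ and let $U$ range over the sets $K\times I$, where $K$ is a block. Then $|P|\le21N/\beta$.

For item 2, also add to $P$ the state $(u,j)$ for each assignment $x:=j$ with first exit $u$. Let $U$ range over the sets $K\times\{i\}$. Since $n\le N/|I|\le N/\beta$, we have $|P|\le22N/\beta$.

In both cases, every step from $U$ ends in $U\cup P$. Define
$$Z=P\cup\{s\alpha:s\in P,\ \alpha\in\mathrm{At}\},$$
so that $|Z|\le2k|P|$. The cells are the nonempty sets $U\setminus Z$.

Take $s\in U\setminus Z$ and an atom $\alpha$. If the silent path from $s$ visits some $s'\in P$, then $\delta(s,\alpha)=\delta(s',\alpha)$, so $s\alpha=s'\alpha\in Z$. Otherwise the path stays in $U$. Then $s\alpha$ is the sink or the end of an action step from $U$, and so it lies in $U\cup P$. ∎

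### 3.3 Merging in Sweeps

Until the end of Section 3.5, we work with an arbitrary machine, a cell decomposition, and $m$ input pairs of portals. The task is to decide whether all these pairs belong to $\approx$.

We maintain an equivalence relation $\sim$, which is initially the identity. A class is *anchored* if it contains a portal. The algorithm is that of Hopcroft and Karp, except that work on anchored classes is postponed to a queue $Q$.

```
Link(s, s'):
  1  if s ~ s' then return
  2  if o(s) ≠ o(s') then halt and answer "no"
  3  replace each of s, s' whose class is anchored by a portal of that class
  4  merge the classes of s and s'
  5  if s or s' is a portal then add the pair to Q, with a portal first
  6  else for each letter a do Link(sa, s'a)

Main:
  for each input pair (s, s') do Link(s, s')
  while Q is not empty do
      remove a pair (z, y) from Q
      for each letter a do Link(za, ya)
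  answer "yes"
```

A call $\mathrm{Link}(za,ya)$ made by the `while` loop, together with all calls below it, is the *sweep* $(z,y,a)$. The pair $(s,s')$ at line 4 is a *merged pair*. At all times, the classes are the connected components of the graph of merged pairs.

**Lemma 3.7 (Correctness).** *The algorithm makes fewer than $N$ merges and at most $m+kN$ calls. It answers "yes" exactly when all input pairs belong to $\approx$.*

*Proof.* Each merge reduces the number of classes and causes at most $k$ further calls.

Suppose the input pairs belong to $\approx$. By induction on the run, $\sim$ is contained in $\approx$ and the arguments of every call are related by $\approx$. Hence line 2 never halts the algorithm.

Conversely, suppose the answer is "yes". Then outputs are constant on classes, and the arguments of every call are related by the final $\sim$. For each merged pair $(s,s')$ and each letter $a$, a call was made on $sa$ and $s'a$. Thus $\sim$ is preserved by every letter, and so it is contained in $\approx$. It also contains the input pairs. ∎

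*Remark.* Making every state a portal and storing $\sim$ by union–find gives the ordinary Hopcroft–Karp algorithm, which we call the *basic algorithm*. It takes time $O(kN+m+N\log^{**}N)$, and also $O((kN+m)\,\hat\alpha(N))$. Running it once on all $|I|$ pairs of start states already saves a factor $|I|$ over [18].

The schedule has the following useful effect.

**Lemma 3.8 (Propagation).** *At the start of any sweep, if $s\sim s'$ and their class is not anchored, then $sa\sim s'a$ for every letter $a$.*

*Proof.* The states are connected by merged pairs within their class. None of these pairs contains a portal, so each was followed by line 6. All the resulting calls returned before the current sweep began. ∎

### 3.4 Light and Heavy Classes

For an integer $r\ge2$, define
$$d=r^6,\qquad D=2(d+1)^r,\qquad h=dD,\qquad F(r)=r^4(r+1)^h .$$
Let $B$ be an integer upper bound on the size of a cell. Here and in Section 3.5, we assume that

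$$k\le r,\qquad B\,|Z|\le r^3N,\qquad F(r)\le B\le\bigl(\tfrac12\log N\bigr)^{1/4}.\tag{$\dagger$}$$

**Definition 3.9 (Light and heavy).** Each class is either *light* or *heavy*. A call is *light* if both arguments lie in light classes when it is made. If a light call performs a merge, its merged pair is *recorded*. The *contact graph* has the cells as vertices, with an edge between two distinct cells when a recorded pair joins them.

Classes become heavy by the following rules, and are otherwise light.

- **(H1)** Initially, $\{zw\}$ is heavy for every portal $z$ and every word $w$ with $|w|\le h$.
- **(H2)** A merge involving a heavy class produces a heavy class.
- **(H3)** A light class that meets at least $r$ cells becomes heavy.
- **(H4)** When a cell reaches degree $d$ in the contact graph, all classes meeting it become heavy.

Rules (H3) and (H4) are applied immediately after each merge.

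Anchored classes are heavy, so line 3 has no effect in a light call. A light class is a connected component of the graph of recorded pairs, and it meets fewer than $r$ cells. The contact graph has maximum degree at most $d$.

We next show that light calls occur in few sweeps, and that each sweep confines them to one pair of cells.

**Lemma 3.10 (Locality).** *Every light call belongs to a sweep $(z,y,a)$ and has arguments $(zaw,yaw)$ for a word $w$ such that:*

1. *for every prefix $w'$ of $w$, including $w$, neither $zaw'$ nor $yaw'$ was in an anchored class at the start of the sweep;*
2. *$zaw$ lies in the cell of $za$, and $yaw$ lies in the cell of $ya$.*

*At most $N/h$ sweeps contain a light call.*

*Proof.* The calls on input pairs are not light and do not recurse. So a light call belongs to a sweep. Each of its proper ancestors in the sweep reached line 6, which means that neither argument of the ancestor was in an anchored class and line 3 changed nothing. The light call therefore has the stated arguments, where $w$ lists the letters chosen by its ancestors. Its own arguments are not in anchored classes either. Since classes only grow, item 1 follows. Both paths then avoid the portals, which gives item 2.

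By (H1), we have $|aw|>h$. The call thus has at least $h$ proper ancestors in its sweep, and each of them made a merge. There are fewer than $N$ merges in total. ∎

The next lemma is the key to the algorithm. A portal may start many sweeps, but only a few of them add contacts.

**Lemma 3.11 (Sparsity).** *The contact graph has at most $kr|Z|$ edges.*

*Proof.* Fix a portal $z$ and a letter $a$. By Lemma 3.10, the only edge that a sweep $(z,y,a)$ can add joins the cell of $za$ to the cell of $ya$.

Suppose that $r$ sweeps $(z,y_1,a),\dots,(z,y_r,a)$ have each added an edge. Then $y_1a,\dots,y_ra$ lie in $r$ different cells, and all of them are in the class of $za$. We show that no later sweep $(z,y,a)$ contains a light call.

Assume that one does, with arguments $(zaw,yaw)$, and consider the start of that sweep. By Lemma 3.10, the class of $zaw'$ is unanchored for every prefix $w'$ of $w$. Repeated use of Lemma 3.8 gives
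$$y_jaw'\sim zaw'\qquad\text{for all }1\le j\le r\text{ and all prefixes }w'\text{ of }w.$$
In particular, none of the states $y_jaw'$ is a portal. Hence $y_jaw$ lies in the cell of $y_ja$. The class of $zaw$ thus meets $r$ different cells and is already heavy, a contradiction.

So each of the $k|Z|$ choices of $z$ and $a$ contributes at most $r$ edges. ∎

### 3.5 Representing the Classes

We can now store heavy classes by union–find and light classes by bit matrices.

**Theorem 3.12.** *Suppose we are given a machine, a cell decomposition, and parameters $r$ and $B$ satisfying $(\dagger)$. Whether $m$ given pairs of portals all belong to $\approx$ can be decided in time*
$$O\Bigl(kN+m+\frac Nr\log^{**}N\Bigr).$$

*Proof.* We implement the algorithm of Section 3.3. Line 2 is reached at most $N$ times, so it costs $O(kN)$ in total. The states in (H1) are found by breadth-first search in time $O(kN)$.

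*Heavy classes.* Every state of a heavy class points to a *token*. The tokens are the elements of a union–find structure with one set per heavy class. Each set stores a portal of its class, if there is one.

The states of a light class form a circular linked list. Two such lists can be joined in constant time, given one member of each. When a light class merges with a heavy one, we traverse its list and point all its states to an existing token of the heavy class. When a class becomes heavy by (H1), (H3) or (H4), we do the same with one new token. For (H4), we find the affected classes by scanning the cell. Each state becomes heavy at most once and each cell is scanned at most once, so this work costs $O(N)$.

We count the tokens.

- Rule (H1) creates at most $|Z|(r+1)^h\le r^3(r+1)^hN/B\le N/r$ tokens.
- Each use of (H3) makes at least $r$ states heavy, so this rule creates at most $N/r$ tokens.
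- By Lemma 3.11, at most $2kr|Z|/d\le2|Z|/r^4$ cells reach degree $d$. Hence (H4) creates at most $2B|Z|/r^4\le2N/r$ tokens.

There are thus $O(kN+m)$ union–find operations on at most $4N/r$ tokens. By Theorem 3.3, they fit within the stated bound. This accounts for every call that is not light, since a light and a heavy class are always different.

*Light classes.* Number the states within each cell. Store the recorded pairs in $B\times B$ bit matrices, one for each cell and one for each edge of the contact graph. Each matrix fits in a word. The contact graph is stored by adjacency lists.

At the first light call of a sweep $(z,y,a)$, let $C$ and $C'$ be the cells of $za$ and $ya$. Collect the cells at distance at most $r$ from $C$ or $C'$ in the contact graph. There are at most $D$ of them, and we number them temporarily. Copy all matrices within and between these cells into one word, the *window*, which has $D^2$ fields of $B^2$ bits. It fits because $D\le F(r)\le B$, and hence
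$$D^2B^2\le B^4\le\tfrac12\log N.$$
We also locate the stored matrix for $C$ and $C'$, if it exists. All this takes time $O(dD)=O(h)$. By Lemma 3.10 it happens at most $N/h$ times, for a total of $O(N)$.

Read the window as an undirected graph on $DB$ vertices. A light class is connected by recorded pairs and meets fewer than $r$ cells. So every light class that meets $C\cup C'$ lies inside the collected cells and is a connected component of the window.

By Lemma 3.10, each pair recorded during the sweep joins a state of $C$ to a state of $C'$. We set its bit in the window and in the stored matrix, creating the contact edge if necessary. This takes constant time. It also preserves the property that the light classes meeting $C\cup C'$ are components of the window.

Before the run, we tabulate two numbers for every possible window and vertex: the least vertex of its component, and the number of cells that the component meets. There are at most $\sqrt N$ windows, so the table takes time $\sqrt N\,B^{O(1)}=O(N)$ to build. It answers line 1 and the test in (H3) in constant time. Each light call therefore costs constant time beyond the work already counted. ∎

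### 3.6 The Algorithm and Its Complexity

It remains to choose the parameters. Put
$$r_1=\max(44,\log^{**}N),\qquad r_2=F(r_1),\qquad r_3=F(r_2).$$
We have $\log^{**}N=O(\log^*\log^*N)$, and $F$ is bounded by a tower of exponentials of fixed height. Hence $r_1r_3=o(\log^*N)$. Also $N\le(n+2)^2$. So there is an absolute constant $N_0$ such that, for $N\ge N_0$,

$$r_1r_3\le\log^*N,\qquad r_3^2\le\bigl(\tfrac12\log N\bigr)^{1/4},\qquad r_3\le\sqrt n.\tag{$\ddagger$}$$

The decision procedure builds the program machine and takes the $|I|$ pairs $((e,i),(f,i))$ as input pairs. It then applies the first applicable case below.

1. If $N<N_0$, or $k>r_1$, or $|L|>n/r_3$, run the basic algorithm.
2. If $|I|\ge r_2$, use Lemma 3.6(2) with $\beta=r_2$. Apply Theorem 3.12 with $r=r_1$ and $B=r_2$.
3. Otherwise, use Lemma 3.6(1) with $\beta=r_3$. Apply Theorem 3.12 with $r=r_2$ and $B=r_3|I|$.

**Theorem 3.13 (Main theorem).** *On a word RAM, trace equivalence of CF-GKAT programs is decidable deterministically in time*
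$$O\bigl(2^{|T|}\,|I|\,(n+|L|\log^*|L|)\bigr).$$
*The same procedure also runs in time $O(2^{|T|}\,|I|\,n\,\hat\alpha(n))$.*

*Proof.* Soundness and completeness follow from Lemmas 2.3, 3.2 and 3.7. Building the machine takes time $O(kN)=O(k|I|n)$.

Case 1 takes time $O(kN\hat\alpha(N))$, and $\hat\alpha(N)=O(\hat\alpha(n))$. It also takes time $O(kN+r_1N)$, which is $O(kN)$ if $N<N_0$ or $k>r_1$. Otherwise $(\ddagger)$ gives $|L|>n/r_3\ge\sqrt n$. Then $\log^*N=O(\log^*|L|)$, and
$$r_1N=O(r_1r_3|I||L|)=O(|I||L|\log^*|L|).$$

In cases 2 and 3 we have $\beta\le r_3\le n$ and $|L|\le n/\beta$, so Lemma 3.6 applies. We check $(\dagger)$. In both cases $k\le r_1\le r$ and $F(r)\le B\le r_3^2$, so $(\ddagger)$ gives the required upper bound on $B$. In case 2,
$$B|Z|\le44kN\le r^3N.$$
In case 3, each of $42$, $k$ and $|I|$ is at most $r$, so
$$B|Z|\le42k|I|N\le r^3N.$$
Since $r\ge\log^{**}N$, Theorem 3.12 gives time $O(kN)$ in both cases. ∎

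**Corollary 3.14.** *For fixed $T$, trace equivalence is decidable on a word RAM in time*

1. *$O(n)$ for GKAT programs;*
2. *$O(|I|\,n)$ for CF-GKAT programs with $O(n/\log^*n)$ labels, and for those without `goto`;*
3. *$O(|I|\,\lambda)$ for arbitrary CF-GKAT programs written with $\lambda$ characters from a fixed alphabet.*

*Proof.* GKAT programs have $L=\emptyset$ and $|I|=1$. In programs without `goto`, every label can be replaced by `assert true`. Together with Theorem 3.13, this gives items 1 and 2.

For item 3, parsing the text and numbering its identifiers with a trie takes time $O(\lambda)$, and $n=O(\lambda)$. The labels of each program are distinct strings over a fixed alphabet, so $|L|\log|L|=O(\lambda)$. ∎

*Remark.* The constant $N_0$ is enormous, so removing $\hat\alpha$ is an asymptotic result only. The saving of a factor $|I|$ and the algorithm of Section 4.1 involve no such constant.

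## 4 Control Flow Validation with Many Indicator Values

Structuring and `goto`-elimination procedures introduce auxiliary variables to steer control [2, 5]. With a single indicator, the number of values can be proportional to $n$, and Theorem 3.13 is then quadratic. We first show how to avoid this cost when few values reach each action. We then give evidence that it is hard to avoid in general.

### 4.1 Few Values per Action

Let $R$ be the number of pairs $(g,j)$ such that the action occurrence $g$ is executed with value $j$ in some run from a start state. The run need not terminate.

**Example 4.1.** In program (2), $p$ is executed only with value $1$ and $q$ only with value $2$. The same holds for any single-loop program in which each action directly follows a test that fixes the program counter: every occurrence has at most one value.

Alternatively, suppose that a program starts with $x:=0$, simulates jumps by nonzero values, and resets $x$ before the next action. Then all actions are executed with value $0$. Finally, a program that does not mention $x$, such as (1), acquires this property when we prefix it with $x:=0$. That prefix leaves its traces unchanged.

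**Theorem 4.2.** *Trace equivalence is decidable deterministically in time $O(2^{|T|}(n+R)\log n)$. In particular, if $T$ is fixed and each action occurrence can be executed with $O(1)$ values, the time is $O(n\log n)$, whatever $|I|$ and $|L|$ are.*

*Proof.* At most $2|I|+R$ states are reachable from the start states under $\delta$. We show that, after $O(n\log n)$ preprocessing per atom, any value $\delta(s,\alpha)$ can be computed in time $O(\log n)$. We can then enumerate the reachable states using a balanced search tree, add the sink, normalize as in Lemma 3.2, and run the basic algorithm. All of this fits within the stated bound.

Fix $\alpha$. Call the actions, the assignments, $\top$ and $\bot$ *stops*. Every other node has a *default successor*, obtained by evaluating primitive tests with $\alpha$ and letting all indicator tests fail. The silent path from $(v,i)$ follows default successors until it meets a stop or a test $x=i$. Call this node $\mathrm{first}(v,i)$; it may be $v$ itself. If there is no such node, then $\delta((v,i),\alpha)=\bot$.

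*Computing* $\mathrm{first}$. Delete one edge from every cycle of default successors. This leaves a forest in which default successors are parents. In one depth-first traversal, list for each $i$ the entry and exit times of the tests $x=i$. With each time, store the innermost test $x=i$ that is open just afterwards, using one stack per value. A binary search for the entry time of $v$ now finds its nearest ancestor of the form $x=i$, counting $v$ as its own ancestor.

Suppose that no such ancestor exists. If the root of $v$ is a stop, it is the answer. Otherwise the root is the tail of a deleted edge, and we repeat the search once from the head of that edge. This second search covers the entire cycle, so if it fails then $\mathrm{first}(v,i)$ does not exist.

*Computing* $\delta$. If $\mathrm{first}(v,i)$ is an action, $\top$ or $\bot$, then $\delta((v,i),\alpha)$ is immediate. Otherwise it is a node $g$ of the form $x:=j$, or a test $x=j$ with $j=i$. In both cases execution continues from $s_g=(u,j)$, where $u$ is the first exit of $g$. The state $s_g$ depends only on $g$.

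It therefore suffices to precompute the at most $n$ values $\delta(s_g,\alpha)$. One query to $\mathrm{first}$ either determines such a value or reduces it to another one, $\delta(s_{g'},\alpha)$. We follow these references and store the results, in total time $O(n)$. A cycle of references describes an infinite silent path and yields $\bot$. Afterwards, each value of $\delta$ needs one query and at most one lookup. ∎

### 4.2 A Barrier for General Programs

When a value can be carried through many actions and jumps, the problem contains reachability for many pairs of vertices at once.

**Theorem 4.3.** *Let $0<\varepsilon<1$. Suppose that trace equivalence over one primitive test and one action is decidable in time $O(|I|^{1-\varepsilon}n)$, or even just in time $O(n^{2-\varepsilon})$. Then, for every fixed $q\ge3$, a randomized algorithm detects a cycle of length $q$ in a directed graph with $m$ edges in time $O(m^{2-\varepsilon})$, with error probability at most $1/3$.*

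*Proof.* Discard isolated vertices. Following [1], color the remaining vertices independently and uniformly with $0,\dots,q-1$. Keep only the edges that increase the color by one modulo $q$. Split each vertex $i$ of color $0$ into a source $i_{\mathrm{out}}$ with its outgoing edges and a sink $i_{\mathrm{in}}$ with its incoming edges. A path from $i_{\mathrm{out}}$ to $i_{\mathrm{in}}$ gives a $q$-cycle of the original graph. Conversely, a given $q$-cycle yields such a path with probability at least $q^{-q}$.

We build a program $e$ whose labels are the vertices of the new graph, and which uses the original vertices of color $0$ as values. It starts with `if` $x=i$ `then goto` $i_{\mathrm{out}}$ for each such $i$, followed by `assert false`. For each vertex $v$, it then contains the following commands in order:

- `label` $v$;
- `if` $x=i$ `then return`, in case $v=i_{\mathrm{in}}$;
- $p$; `if` $t$ `then goto` $u$, for each edge $(v,u)$;
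- `assert false`.

The program has size $O(m)$. After each action, $t$ may have either truth value, so an execution can choose any outgoing edge. The indicator never changes. Hence $e$ has a trace from value $i$ exactly when $i_{\mathrm{out}}$ reaches $i_{\mathrm{in}}$, and it has none from $*$.

We compare $e$ with `assert false` and repeat the experiment $2q^q$ times. Since $|I|\le n+1$, either hypothesis gives total time $O(m^{2-\varepsilon})$. ∎

The *$k$-cycle hypothesis* [4] asserts that no single $\varepsilon>0$ gives such algorithms for all cycle lengths. Under that hypothesis, the exponent of $|I|$ in Theorem 3.13 is optimal. Theorem 4.3 itself is only a reduction, and several other hypotheses of this kind have recently been refuted [6]. None of our upper bounds depends on one.

## 5 Related Work

### 5.1 Deciding GKAT and CF-GKAT

Smolka et al. [13] obtained the nearly linear procedure for GKAT by combining normalization with the Hopcroft–Karp algorithm. The closest work to ours is that of Zhang et al. [18]. We use their language and notion of equivalence, as well as their idea of moving the indicator value into the state.

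Zhang et al. [17] subsequently developed symbolic, on-the-fly procedures that use SAT solvers to cope with many primitive tests. Those procedures retain a general union–find structure. Their concern is complementary to ours, since we still enumerate the atoms. Van Koevering et al. [16] give a complete axiomatization of bisimilarity for CF-GKAT.

### 5.2 Linear-Time Merging

Combining table lookup on small sets with ordinary union–find on large ones is due to Gabow and Tarjan [8]. Their method requires unions to follow a tree that is given in advance or grown by adding leaves. Related techniques compute dominators in linear time [3]. In our problem, the merges are discovered during the run and may join distant parts of two syntax trees. Lemmas 3.10 and 3.11 supply the locality that makes table lookup possible nonetheless.

Lemma 3.5 is a standard tree-partitioning argument. It reflects Thorup's observation that structured programs have small treewidth [15]. Linear-time merging is also known for acyclic unification [12], and Nicol [11] gives a linear-time closure procedure for letters that act as permutations. Program machines generally have neither property.

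### 5.3 Colored Ancestors and Reachability

The forest query in Theorem 4.2 is the nearest colored ancestor problem, studied by Muthukrishnan and Müller [10]. We use only its elementary solution by binary search. The passage from cycles to pairs of vertices in Theorem 4.3 is also known; see Dalirrooyfard et al. [4, Theorem C.3]. We add the encoding of these pairs by indicator values.

## 6 Conclusion and Future Work

For fixed primitive tests, we have reduced the word-RAM cost of CF-GKAT equivalence from $O(|I|^2n\,\hat\alpha(n))$ to $O(|I|(n+|L|\log^*|L|))$. If the indicator values are fixed as well, all programs can be compared in time linear in their text.

Two questions remain. First, when size is measured in syntax nodes and there are $\Theta(n)$ labels, our bound is still $O(|I|\,n\,\hat\alpha(n))$. Such programs can encode arbitrary deterministic finite automata, so removing this last factor would give a linear-time equivalence test for them. Second, the reduction in Theorem 4.3 uses both jumps and an indicator. We do not know whether programs without `goto` admit a truly subquadratic procedure when $|I|$ and $R$ are unrestricted.

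## References

1. N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM* 42(4), 1995.
2. C. Böhm and G. Jacopini. Flow diagrams, Turing machines and languages with only two formation rules. *Commun. ACM* 9(5), 1966.
3. A. L. Buchsbaum, L. Georgiadis, H. Kaplan, A. Rogers, R. E. Tarjan and J. R. Westbrook. Linear-time algorithms for dominators and other path-evaluation problems. *SIAM J. Comput.* 38(4), 2008.
4. M. Dalirrooyfard, C. Jin, V. Vassilevska Williams and N. Wein. Approximation algorithms and hardness for $n$-pairs shortest paths and all-nodes shortest cycles. *FOCS*, 2022. arXiv:2204.03076.
5. A. M. Erosa and L. J. Hendren. Taming control flow: a structured approach to eliminating goto statements. *ICCL*, 1994.
6. N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.
7. M. L. Fredman and M. E. Saks. The cell probe complexity of dynamic data structures. *STOC*, 1989.
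8. H. N. Gabow and R. E. Tarjan. A linear-time algorithm for a special case of disjoint set union. *J. Comput. Syst. Sci.* 30(2), 1985.
9. J. E. Hopcroft and R. M. Karp. A linear algorithm for testing equivalence of finite automata. Technical Report 71-114, Cornell University, 1971.
10. S. Muthukrishnan and M. Müller. Time and space efficient method-lookup for object-oriented programs. *SODA*, 1996.
11. J. W. Nicol. Recognizing completely reachable automata in linear time. arXiv:2612.17865, 2026.
12. M. S. Paterson and M. N. Wegman. Linear unification. *J. Comput. Syst. Sci.* 16(2), 1978.
13. S. Smolka, N. Foster, J. Hsu, T. Kappé, D. Kozen and A. Silva. Guarded Kleene algebra with tests: verification of uninterpreted programs in nearly linear time. *Proc. ACM Program. Lang.* 4 (POPL), 2020.
14. R. E. Tarjan. Efficiency of a good but not linear set union algorithm. *J. ACM* 22(2), 1975.
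15. M. Thorup. All structured programs have small tree width and good register allocation. *Inf. Comput.* 142(2), 1998.
16. S. Van Koevering, A. Silva, C. Zhang and T. Kappé. CF-GKAT: a complete calculus for non-local control flow. arXiv:2611.14201, 2026.
17. C. Zhang, Q. Fu, H. Ji, I. Santacruz Del Valle, A. Silva and M. Gaboardi. Outrunning big KATs: efficient decision procedures for variants of GKAT. arXiv:2601.09986, 2026.
18. C. Zhang, T. Kappé, D. E. Narváez and N. Naus. CF-GKAT: efficient validation of control-flow transformations. *Proc. ACM Program. Lang.* 9 (POPL), Article 21, 2025. arXiv:2411.13220.
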